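\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\diag}{{\rm diag}}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\ii}{{\rm i}}
\newcommand{\bA}{{\mathbf A}}\newcommand{\bB}{{\mathbf B}}\newcommand{\bC}{{\mathbf C}}
\newcommand{\bD}{{\mathbf D}}\newcommand{\bH}{{\mathbf H}}\newcommand{\bI}{{\mathbf I}}
\newcommand{\bL}{{\mathbf L}}\newcommand{\bM}{{\mathbf M}}\newcommand{\bP}{{\mathbf P}}
\newcommand{\bQ}{{\mathbf Q}}\newcommand{\bR}{{\mathbf R}}\newcommand{\bU}{{\mathbf U}}
\newcommand{\bV}{{\mathbf V}}\newcommand{\bW}{{\mathbf W}}\newcommand{\bX}{{\mathbf X}}
\newcommand{\bY}{{\mathbf Y}}\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\cC}{{\mathcal C}}\newcommand{\cD}{{\mathcal D}}\newcommand{\cG}{{\mathcal G}}
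\newcommand{\cK}{{\mathcal K}}\newcommand{\cP}{{\mathcal P}}\newcommand{\cR}{{\mathcal R}}
\newcommand{\cU}{{\mathcal U}}

\begin{document}
\begin{center}
{\large\bf THE SET OF $D$-STABLE MATRICES OF LARGE ORDER\\ IS DISCONNECTED}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Stable matrices, $P$-matrices and diagonally stable matrices form open contractible sets. We show that $D$-stable matrices behave very differently. For every $n\ge 9$, some $D$-stable $n\times n$ matrix is not a limit of robustly $D$-stable matrices. For all sufficiently large $n$, the set of $D$-stable matrices is disconnected and has entire components with empty interior. Moreover, any given finite simplicial complex is a homotopy retract of a union of such components, once $n$ is large enough. The proofs use undamped second-order systems which oscillate for every choice of masses, while any small damping makes them unstable for some choice.
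\end{abstract}

\section*{Introduction}
A real $n\times n$ matrix $\bA$ is called {\it $D$-stable} if, for every positive diagonal matrix $\bD$, all eigenvalues of $\bD\bA$ have positive real parts. We write $\cD_n$ for the set of such matrices. The notion is due to Arrow and McManus \cite{AM}; its history and its uses in economics, ecology and control are surveyed in \cite{KU2}.

It has long been known that $\cD_n$ is not open. Its interior, the set of {\it robustly} (or {\it strongly}) $D$-stable matrices, and its boundary were studied by Hartfiel \cite{HART}, Togawa \cite{TOG}, Cain \cite{CA} and Abed \cite{AB}. A Lyapunov characterization of the interior was recently given in \cite{CS}. The standard non-robust example $\left(\begin{smallmatrix}0&1\\-1&1\end{smallmatrix}\right)$ becomes robust after adding $\varepsilon\bI$. Also, the stable matrices, the $P$-matrices and the diagonally stable matrices form sets that are star-shaped about $\bI$. This suggests two basic questions, to which we have found no answer in the literature. Can every $D$-stable matrix be made robustly $D$-stable by a small perturbation? Can every $D$-stable matrix be deformed to $\bI$ within $\cD_n$?

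These questions bear directly on testing. Kushel \cite{KU} expands Johnson's determinant $\det(\bA+\ii\bD)$ (see \cite{JOHN}) by a delete/zero recursion and obtains tests which certify some boundary matrices missed by the LMI test of \cite{OLP}. If the interior of $\cD_n$ were dense, an accurate method for robust $D$-stability would still find a certified matrix next to each missed one. The first step of the recursion shows where to look for an obstruction. It splits Johnson's criterion into a non-degenerate and a degenerate case \cite[Theorem 3]{KU}. When the two determinants produced by this step are both real, only the degenerate case is left. Our examples are built on this situation.

We answer both questions in the negative.
\begin{enumerate}
\item[-] For every $n\ge9$, the interior of $\cD_n$ is not dense in $\cD_n$ (Theorem \ref{thin}). Hence any sufficient condition that defines an open set, such as feasibility of strict linear matrix inequalities, fails on a whole neighborhood of some $D$-stable matrix.
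\item[-] Given a finite simplicial complex, for all large $n$ it is a homotopy retract of a union of connected components of $\cD_n$ with empty interior (Theorem \ref{main}). In particular, the number of components of $\cD_n$ tends to infinity.
\item[-] For odd $n$, no matrix in these components passes the tests of \cite{KU}, in any order of the indices (Corollary \ref{tests}).
\end{enumerate}
The mechanism is related to destabilization by damping, known in mechanics since Ziegler \cite{ZIE}. The topology comes from Mn\"ev's universality theorem \cite{MN}. The main difficulty is that no pattern of entries is prescribed in the definition of $\cD_n$. We have to show that $D$-stability itself holds the pattern in place along every deformation.

Section 1 collects notation and identities. Sections 2 and 3 study undamped systems and their small perturbations. Section 4 constructs the examples and proves Theorem \ref{thin}. Section 5 introduces a class of undamped systems that no deformation can leave, and Section 6 uses it to prove Theorem \ref{main}.

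\section{Basic matrix identities}
\subsection{Definitions and notations}
Put $[m]=\{1,\ldots,m\}$. We write $\bC[\alpha,\beta]$ for the submatrix with rows $\alpha$ and columns $\beta$, and $\bC[\alpha]=\bC[\alpha,\alpha]$. The letters $\bD,\bV,\bW$ denote positive diagonal matrices with entries $d_l,v_l,w_l$. A {\it $P$-matrix} is a matrix with positive principal minors.

A matrix $\bA$ is $D$-stable if and only if $\det(\bA+\lambda\bD)\ne0$ for all $\bD$ and ${\rm Re}\,\lambda\ge0$. In this case $\bA^{-1}$ is also $D$-stable. We call $\bA$ {\it $D$-semistable} if the same determinant is nonzero for ${\rm Re}\,\lambda>0$. By Hurwitz's theorem, a nonzero limit of polynomials without zeros in an open set has no zeros there; we use this without further mention. Letting some $d_l$ tend to $\infty$ or to $0$, we see that principal submatrices and Schur complements of a $D$-stable matrix are $D$-semistable.

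For $m\times m$ blocks with $\bY$ nonsingular, block elimination gives
\begin{equation}\label{block}
\det\begin{pmatrix}\bR+\lambda\bD_1&\bX\\-\bY&\bR'+\lambda\bD_2\end{pmatrix}
=\det\bY\,\det\big(\bX+(\bR+\lambda\bD_1)\bY^{-1}(\bR'+\lambda\bD_2)\big).
\end{equation}
An $m\times m$ matrix $\bB$ is {\it $D$-positive} if all roots $\mu$ of $\det(\bB-\mu\bV)$ are positive for every $\bV$. This class was introduced by Barkovsky and Ogorodnikova (see \cite[Section 1.3]{KU2}); we denote it by $\cP$. By \eqref{block}, the matrix
$$\bM(\bB):=\begin{pmatrix}0&\bB\\-\bI&0\end{pmatrix}$$
is nonsingular and $D$-semistable if and only if $\bB\in\cP$. It describes the undamped system $\bV\ddot x+\bB x=0$.

\subsection{Elimination of variables}
For a $P$-matrix $\bC$ and $j,k\notin S$, put
$$c_{jk|S}:=c_{jk}-\bC[j,S]\,\bC[S]^{-1}\bC[S,k].$$
Then $c_{ll|S}>0$ and
\begin{equation}\label{rec}
c_{jk|S\cup l}=c_{jk|S}-c_{jl|S}\,c_{lk|S}/c_{ll|S}.
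\end{equation}
For $J\subseteq[m]$ with complement $J'$, put
$$\bZ_J(\bC,w):=\bC[J]-\bC[J,J']\,\big((\bC-\bW)[J']\big)^{-1}\bC[J',J].$$
Its entries $z_{jk}$ are rational functions of the variables $w_l$, $l\in J'$, and
\begin{equation}\label{schur}
\det(\bC-\bW)=\det\big((\bC-\bW)[J']\big)\det(\bZ_J-\bW[J]).
\end{equation}
If $w_l\to0$ for $l\in S\subseteq J'$ and $w_l\to\infty$ for $l\in J'\setminus S$, then $z_{jk}\to c_{jk|S}$, locally uniformly in $\bC$. These two limits are the ``zero'' and ``delete'' operations of \cite{KU}. In particular, $\bZ_J\to\bC[J]$ when all $w_l\to\infty$.

\subsection{A fractional linear shift}
For small $\tau\ge0$, put $\bB_\tau:=(\bI-\tau\bB)^{-1}(\bB-\tau\bI)$. If $v_l=(w_l+\tau)/(1+\tau w_l)$ for all $l$, then
\begin{equation}\label{mob}
(\bI-\tau\bB)(\bB_\tau-\bW)=(\bB-\bV)(\bI+\tau\bW).
\end{equation}
Since $(1-\tau^2)(\bI-\tau\bB)^{-1}=\bI+\tau\bB_\tau$, it follows that
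\begin{equation}\label{res}
(1-\tau^2)(\bB-\bV)^{-1}=\tau(\bI+\tau\bW)+(\bI+\tau\bW)(\bB_\tau-\bW)^{-1}(\bI+\tau\bW).
\end{equation}
Given $0<\delta<1$ and $S\subseteq[m]$, define the {\it box}
$$O_S:=\{v:\ 0<v_l<\delta\ \ (l\in S),\quad v_l>1/\delta\ \ (l\notin S)\}.$$
Every $P$-matrix has a neighborhood $\cU$ and a number $\delta$ such that, for all $\bB\in\cU$, $0\le\tau<\delta$ and $v$ in any box:
\begin{enumerate}
\item[-] no principal minor of $\bB-\bV$ vanishes (one term of its expansion in the $v_l$ dominates);
\item[-] $\bB_\tau$ and all the $2\times2$ matrices $\bZ_{\{j,k\}}(\bB,v)-\tau\bI$ are $P$-matrices.
\end{enumerate}
The symbols $\cU$, $\delta$ and $O_S$ always refer to such a choice.

Let $\bC=\bB_\tau$, $0<\tau<\delta$, and let $j\ne k$ lie outside $S$. In \eqref{res}, let $w_l\to0$ on $S\cup\{j,k\}$ and $w_l\to\infty$ elsewhere. Comparing the $(j,k)$ entries, we obtain, for $\bZ=\bZ_{\{j,k\}}(\bB,v)$,
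\begin{equation}\label{sign}
{\rm sign}\,c_{jk|S}={\rm sign}\,z_{jk}\qquad\mbox{at } v_l=\tau\ (l\in S),\quad v_l=1/\tau\ (l\notin S).
\end{equation}

\section{Basic results on $D$-positive matrices}
\begin{lemma}\label{P} Every $\bB\in\cP$ is a $P$-matrix.
\end{lemma}
{\bf Proof.} The eigenvalues of $\bD\bB$ are positive, so $\tr(\bD\bB)\ge m(\det\bD\bB)^{1/m}$. Letting $d_l\to\infty$ gives $b_{ll}>0$. Letting $v_l\to0$ in $\det(\bB-\mu\bV)$ shows that the Schur complement of $b_{ll}$ is $D$-positive. Now use induction on $m$. $\square$

\begin{lemma}\label{count} Let $\bB\in\cP\cap\cU$, $j\ne k$, and $\bZ=\bZ_{\{j,k\}}(\bB,v)$ with $v$ in a box.
\begin{enumerate}
\item[\rm 1.] $z_{jk}z_{kj}\ge0$.
\item[\rm 2.] Let $\sigma=\pm1$. If $\det(\bB-\mu(\bD+\theta e_je_k^T))$ has only positive roots $\mu$ for all $\bD$ and all $\theta$ with $\sigma\theta\ge0$, then $\sigma z_{kj}\le0$.
\end{enumerate}
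\end{lemma}
{\bf Proof.} Let $N(v,\theta)$ be the number of roots $\mu>1$ of $\det(\bB-\mu(\bV+\theta e_je_k^T))$. As long as all roots are real, $N$ is constant along any path on which $\mu=1$ is not a root. Thus $N(v,0)$ is constant on $O_S$. To find its value, put $v_l=t$ on $S$ and $v_l=1/t$ elsewhere, and let $t\to0$. Since $\bB[S]$ and $\bB^{-1}[S']$ are nonsingular, $|S|$ eigenvalues of $\bV^{-1}\bB$ tend to $\infty$ and the others tend to $0$. So $N(v,0)=|S|$ on $O_S$.

Since $\bZ$ does not depend on $v_j,v_k$, we may assume $v\in O_S$ with $j,k\notin S$. By \eqref{schur}, the value of the polynomial at $\mu=1$ is a nonzero multiple of
$$E:=(z_{jj}-v_j)(z_{kk}-v_k)-(z_{jk}-\theta)z_{kj}.$$
If Part 1 fails, put $\theta_0=0$. If Part 2 fails, take $\theta_0$ with $\sigma\theta_0$ large. In both cases $\theta_0z_{kj}\ge0$ and $(z_{jk}-\theta_0)z_{kj}<0$. Consider the ray $(v_j,v_k)=s(z_{jj},z_{kk})$, $s>0$. For $\theta=\theta_0$, we have $E>0$ on the whole ray. For very small and very large $s$, we have $E>0$ for all $\theta$ between $0$ and $\theta_0$, because $\bZ$ is a $P$-matrix. Hence $N(\cdot,0)$ takes the same value on $O_{S\cup\{j,k\}}$ and on $O_S$, a contradiction. $\square$

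\section{Analyzing small damping}
Let $\bB\in\cP$, $0\ne r\in{\mathbb R}^m$ and $i\in[m]$. We call $(r,i)$ a {\it damping} of $\bB$ if
$$\det(\bB+\lambda^2\bV+\lambda\theta\,re_i^T)\ne0\qquad\mbox{for all }\bV,\quad\theta>0,\quad{\rm Re}\,\lambda>0.$$

\begin{lemma}\label{limit} If $\bB\in\cP$ has no damping, then every $D$-semistable matrix $\left(\begin{smallmatrix}\bR&\bX\\-\bY&\bR'\end{smallmatrix}\right)$ close enough to $\bM(\bB)$ has $\bR=0$. If $\bB^T$ has no damping, every such matrix has $\bR'=0$.
\end{lemma}
{\bf Proof.} Suppose that a sequence of such matrices with $\bR\ne0$ tends to $\bM(\bB)$. We may assume $\bR/\|\bR\|\to\bR_0$. In \eqref{block}, replace $\bD_1$ by $\|\bR\|\bD_1$ and $\bD_2$ by $\bD_2/\|\bR\|$. In the limit, $\det(\bB+\lambda\bR_0\bD_2+\lambda^2\bD_1\bD_2)$ has no zeros with ${\rm Re}\,\lambda>0$. Choose $i$ with $r:=\bR_0e_i\ne0$, and let $\bD_2\to\theta e_ie_i^T$, keeping $\bD_1\bD_2=\bV$ fixed. We find that $(r,i)$ is a damping. For $\bR'$, transpose the right-hand side of \eqref{block}. $\square$

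The next lemma turns a damping into algebraic identities.

\begin{lemma}\label{ident} Let $(r,i)$ be a damping of $\bB\in\cP\cap\cU$. Let $0\le\tau<\delta$, $\bC=\bB_\tau$ and $\tilde r=(\bI-\tau\bB)^{-1}r$. For a three-element set $J=\{i,j,k\}$, put
$$\bZ=\bZ_J(\bC,w),\qquad \rho=\tilde r_J-\bC[J,J']\big((\bC-\bW)[J']\big)^{-1}\tilde r_{J'}.$$
Suppose that, for some $S\subseteq J'$,
\begin{equation}\label{mid}
c_{ij|S}\,c_{ij|S\cup k}>0,\qquad c_{ik|S}\,c_{ik|S\cup j}>0.
\end{equation}
Then, identically in $w$,
\begin{gather}
\rho_jz_{ik}z_{kj}=\rho_kz_{ij}z_{jk},\label{I}\\
\rho_i(z_{ik}z_{kj}z_{ji}-z_{ij}z_{jk}z_{ki})+z_{ij}z_{ik}(\rho_jz_{ki}-\rho_kz_{ji})=0.\label{II}
\end{gather}
\end{lemma}
{\bf Proof.} Let $p(v)=\det(\bB-\bV)$, and let $q(v)$ be the same determinant with column $i$ replaced by $r$.

{\bf Step 1.} {\it At a common positive zero of $p$ and $q$, their gradients are linearly dependent.}

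Suppose they are independent at such a zero $v$, and choose $l$ with $\partial_lp(v)\ne0$. The root $\mu=1$ of $p(\mu v)$ is simple. Otherwise $p(\mu(v+te_l))=p(\mu v)+t\mu\,\partial_lp(\mu v)$ would have non-real roots for small $t$ of a suitable sign. So $\sum_lv_l\partial_lp$ has constant nonzero sign near $v$.

At any nearby zero of $p$, again denoted by $v$, the polynomial $p(-\lambda^2v)+\lambda\theta q(-\lambda^2v)$ has a root $\lambda(\theta)$ with
$$\lambda(0)=\ii,\qquad\lambda'(0)=\frac{q(v)}{2\sum_lv_l\partial_lp(v)}.$$
Since $(r,i)$ is a damping, $\lambda'(0)\le0$. Thus $q$ does not change sign on this piece of the hypersurface $p=0$. This contradicts the independence of the gradients.

By \eqref{mob}, the conclusion of Step 1 also holds for the determinants formed from $\bC-\bW$ and $\tilde r$.

{\bf Step 2.} Fix $w_l$ small for $l\in S$ and large for $l\in J'\setminus S$. Write $u_l=z_{ll}-w_l$ for $l\in J$. Up to a common nonzero factor, the two determinants are
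$$\Phi_y=\det\begin{pmatrix}y_i&z_{ij}&z_{ik}\\y_j&u_j&z_{jk}\\y_k&z_{kj}&u_k\end{pmatrix}\qquad\mbox{for }y=(u_i,z_{ji},z_{ki})\mbox{ and }y=\rho.$$
At $u_j=z_{ij}z_{jk}/z_{ik}$, $u_k=z_{ik}z_{kj}/z_{ij}$, the last two columns are proportional, so both determinants vanish. By \eqref{rec}, the corresponding $w_j$ is close to $c_{jj|S}c_{ik|S\cup j}/c_{ik|S}$, which is positive by \eqref{mid}. Likewise $w_k>0$.

The gradient of $\Phi_y$ in $(u_j,u_k)$ is $(y_iu_k-y_kz_{ik},\ y_iu_j-y_jz_{ij})$. By Step 1,
$$(u_iu_k-z_{ki}z_{ik})(\rho_iu_j-\rho_jz_{ij})=(u_iu_j-z_{ji}z_{ij})(\rho_iu_k-\rho_kz_{ik})$$
for all $u_i<z_{ii}$. The coefficient of $u_i$ gives \eqref{I}, and the constant term gives \eqref{II}. These rational identities hold on an open set of $w$, hence identically. $\square$

\section{$D$-stable matrices away from the interior}
\subsection{Matrices with separated scales}
We separate eigenvalues by powers of a small parameter, in the spirit of Fisher and Fuller \cite{FF}. For $m\times m$ matrices $\bL,\bU$, put $l_\alpha=\det\bL[\alpha,[k]]$ and $u_\alpha=\det\bU[\alpha,[k]]$, where $k=|\alpha|$. Put
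$$\Delta=\diag\{\varepsilon^4,\varepsilon^8,\ldots,\varepsilon^{4m}\},\qquad y=(\varepsilon,\varepsilon^2,\ldots,\varepsilon^m)^T,$$
\begin{equation}\label{A}
\bB=\bL(\Delta+yy^T)\bU^T,\qquad\bB'=\bB-\bL yy^T\bU^T,\qquad
\bA=\begin{pmatrix}0&\bB&\bL y\\-\bI&0&0\\0&y^T\bU^T&1\end{pmatrix}.
\end{equation}
Deleting the last row and column of $\bA$ gives $\bM(\bB)$. The Schur complement of its last entry is $\bM(\bB')$.

\begin{lemma}\label{graded} Let $l_\alpha u_\alpha>0$ for all $\alpha$. For $|\alpha|=|\beta|=k$,
\begin{equation}\label{asym}
\det\bB[\alpha,\beta]=\varepsilon^{2k^2}(l_\alpha u_\beta+O(\varepsilon)),\qquad
\det\bB'[\alpha,\beta]=\varepsilon^{2k^2+2k}(l_\alpha u_\beta+O(\varepsilon)).
\end{equation}
For small $\varepsilon>0$, we have $\bB,\bB'\in\cP$ and $\bA\in\cD_{2m+1}$. This remains true after a sufficiently small change of the block $\bB$. One $\varepsilon$ can be used for a compact family of pairs $(\bL,\bU)$.
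\end{lemma}
{\bf Proof.} A minor of order $k$ of $\Delta+yy^T$ is a minor of $\Delta$, which is $O(\varepsilon^{2k^2+2k})$, plus terms $\pm\varepsilon^{a+b+4\sum_{l\in T}l}$ with $|T|=k-1$ and $a,b\notin T$. If $s\le k$ is the least index outside $T$, the exponent is at least $2k^2+2(k-s)$. It equals $2k^2$ only for $T=[k-1]$, $a=b=k$, and this term occurs with sign $+$ in the leading principal minor. The Cauchy--Binet formula gives \eqref{asym}.

Let $E_k$ be the elementary symmetric functions of $1/v_1,\ldots,1/v_m$. By Newton's inequalities, the ratios $\eta_k=E_k/E_{k-1}$ do not increase. Write
$$\det(\bB-\mu\bV)=\det\bV\sum_{k=0}^m(-\mu)^{m-k}\gamma_k.$$
By \eqref{asym}, $\gamma_k/\gamma_{k-1}$ lies between two positive constant multiples of $\varepsilon^{4k-2}\eta_k$, uniformly in $\bV$. For small $\varepsilon$, term $k$ of the sum dominates at $\mu=\varepsilon^{4k-1}\eta_k$, and term $k-1$ dominates at $\mu=\varepsilon^{4k-3}\eta_k$. So there is a root $\mu_k$ between these points. In the same way, $\det(\bB'-\mu\bV)$ has a root $\mu_k'$ between $\varepsilon^{4k+1}\eta_k$ and $\varepsilon^{4k-1}\eta_k$. Thus
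$$0<\mu'_m<\mu_m<\ldots<\mu_1'<\mu_1.$$
For $\bD=\diag\{\bD_1,\bD_2,d\}$ and $\bV=\bD_1\bD_2$, we have
$$\det(\bA+\lambda\bD)=\det(\bB'+\lambda^2\bV)+\lambda d\det(\bB+\lambda^2\bV).$$
The roots interlace as above and $\det\bB,\det\bB'>0$. By the Hermite--Biehler theorem \cite[Chapter XV]{GANT}, all zeros of this polynomial have ${\rm Re}\,\lambda<0$. We have used only two-sided bounds on the principal minors of $\bB$ and $\bB'$, so the last two assertions follow. $\square$

We also need the signs of $b_{jk|S}$. For $|S|=s\le m-2$, let $\xi_j^S$ and $\xi_j^S\sigma_j^S$ be the entries in row $j$ and columns $s+1$, $s+2$ of the Schur complement of $\bU[S,[s]]$ in $\bU$. We call $\sigma_j^S$ the {\it slope} of $j$ at $S$. One more elimination step gives $\xi_j^{S\cup l}=\xi_j^S(\sigma_j^S-\sigma_l^S)$. By \eqref{asym}, for small $\varepsilon$,
\begin{equation}\label{slopes}
{\rm sign}\,b_{jk|S}={\rm sign}(\xi_j^S\xi_k^S),\qquad
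{\rm sign}\,\frac{b_{jk|S\cup l}}{b_{jk|S}}={\rm sign}\big((\sigma_j^S-\sigma_l^S)(\sigma_k^S-\sigma_l^S)\big).
\end{equation}
The same formulas hold for $\bB'$.

\subsection{The interior is not dense}
\begin{theorem}\label{thin} For every $n\ge9$, there is a matrix in $\cD_n$ with a neighborhood in which every $D$-stable matrix has a zero leading $4\times4$ block. This matrix is not a limit of robustly $D$-stable matrices, nor of $D$-stable $P$-matrices.
\end{theorem}
{\bf Proof.} Take $m=4$ and
$$\bL=\bU=\begin{pmatrix}1&0&0&1\\1&1&1&0\\1&2&-1&0\\1&3&0&0\end{pmatrix}.$$
All $l_\alpha$ are nonzero. The slopes at $\emptyset$ are $0,1,2,3$. The slopes of the indices $1,2,3$ at $\{4\}$ are $0,-\frac12,1$. The slopes of the indices $2,3,4$ at $\{1\}$ are $1,-\frac12,0$. So for each $i$ there are $j,k,S$ with $\sigma_i^S$ between $\sigma_j^S$ and $\sigma_k^S$, and \eqref{slopes} gives \eqref{mid} for $\bC=\bB$. Fix a small $\varepsilon$. These inequalities and the conclusions of Lemma \ref{graded} hold for an open set of blocks $\bB$.

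We show that a generic $\bB$ in this set has no damping $(r,i)$. Let $l$ be the fourth index, and apply Lemma \ref{ident} with $\tau=0$. With $t=1/(w_l-b_{ll})$,
$$\bZ=\bB[J]+t\,\bB[J,l]\,\bB[l,J],\qquad\rho=r_J+t\,\bB[J,l]\,r_l.$$
The coefficients of the powers of $t$ in \eqref{I} and \eqref{II} form a homogeneous linear system for $r$, whose entries are polynomials in the entries of $\bB$. It suffices to find one real matrix for which this system has rank $4$. Take $b_{il}=b_{li}=0$, $b_{ik}=2$, and all other entries equal to $1$. The identities become
$$2(r_j+tr_l)=r_k+tr_l,\qquad(1+t)r_i+2(r_j-r_k)=0,$$
and they force $r=0$.

Choose $\bB$ without dampings and form the $D$-stable matrix $\bA\oplus\bI_{n-9}$. The leading $8\times8$ block of any nearby $D$-stable matrix is $D$-semistable and close to $\bM(\bB)$. Lemma \ref{limit} completes the proof. $\square$

\section{A rigid class of undamped systems}
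The block $\bB$ in Theorem \ref{thin} is close to a symmetric positive definite matrix, for which every $(e_i,i)$ is a damping. To obtain a separate component, we need blocks that cannot be deformed to symmetric ones.

\subsection{Sign conditions}
Let $\Omega$ be the set of real $g\times3$ matrices whose first three rows form $\bI$ and whose $3\times3$ minors are all nonzero. By a {\it realization space} we mean a subset of $\Omega$ obtained by prescribing the signs of all these minors. It is open and is a union of components of $\Omega$. We use the following form of Mn\"ev's theorem for uniform oriented matroids (\cite{MN}; see also \cite[Section 8.6]{OM}):
\begin{quote}
{\it Every finite simplicial complex is homotopy equivalent to a realization space, for some $g$.}
\end{quote}
Fix a nonempty finite simplicial complex $K$. Applying this to the disjoint union of $K$ and a point, we get a realization space $\cR_1\sqcup\cR_0$, where $\cR_0$ is a component and $\cR_1$ is homotopy equivalent to $K$.

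Let $m\ge2g+64$. Fix disjoint sets $\Gamma_1,\Gamma_2\subset[m]$ of size $g$, let $\Gamma=\Gamma_1\cup\Gamma_2$, and let $T_\nu$ consist of the first three elements of $\Gamma_\nu$. Let $\cG$ be the open set of $m\times m$ $P$-matrices $\bC$ with $c_{jk|S}c_{kj|S}>0$ for all $j\ne k$ and all $S$. Consider two conditions on $\bC\in\cG$.
\begin{enumerate}
\item[(C1)] For every ordered list of four distinct indices, there is a set $S$ avoiding them with the following property. For distinct $j,k,l$ in the list, $c_{jk|S\cup l}/c_{jk|S}<0$ if and only if $l$ stands between $j$ and $k$.
\item[(C2)] Let $N\le5$, and for $l=0,\ldots,N$ let $S_l\subset\Gamma$, $|S_l|=l$, $j_l\in\Gamma\setminus S_l$. Then the vector $(c_{j_lt|S_l})_{l=0}^N$ takes every sign pattern as $t$ runs over $[m]\setminus\Gamma$.
\end{enumerate}
Both conditions depend only on the signs of the $c_{jk|S}$, so they pass from $\bC$ to $\bC^T$.

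\begin{lemma}\label{minor} If $\bC\in\cG$ satisfies {\rm(C2)}, then $\det\bC[\alpha,\beta]\ne0$ for all three-element sets $\alpha,\beta\subset\Gamma$.
\end{lemma}
{\bf Proof.} Consider the linear forms $\ell_{j|S}(x)=x_j-\bC[j,S]\bC[S]^{-1}x_S$. Such a form vanishes on the columns of $\bC$ indexed by $S$, and equals $c_{jt|S}$ on any other column $t$.

Add the elements of $\alpha$ to $\emptyset$ one at a time, and take $\ell_{j|S}$ whenever $j$ is added to $S$. This gives a basis of the forms in $x_\alpha$, with $|S|=0,1,2$. In the same way, add the elements of $\alpha\setminus\beta$ to $\beta$. This gives a basis of the forms in $x_{\alpha\cup\beta}$ that vanish on the columns $\beta$, with $|S|=3,\ldots,|\alpha\cup\beta|-1$.

If $\bC[\alpha,\beta]$ were singular, these two spaces would share a nonzero form. We would get a nontrivial relation $\sum_la_l\ell_{j_l|S_l}=0$ with $|S_l|=l$. By (C2), there is a column $t$ on which every term with $a_l\ne0$ is positive, a contradiction. $\square$

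Thus, under (C2), the matrices
$$\omega_\nu(\bC):=\bC[\Gamma_\nu,T_\nu]\,\bC[T_\nu]^{-1}$$
and $\omega_\nu(\bC^T)$ lie in $\Omega$. Our last condition is
\begin{enumerate}
\item[(C3)] $\omega_\nu(\bC)\in\cR_1$ and $\omega_\nu(\bC^T)\in\cR_0$ for $\nu=1,2$.
\end{enumerate}
Let $\cG_*$ be the set of $\bC\in\cG$ satisfying (C1)--(C3). It is open and closed in $\cG$.

\begin{lemma}\label{asymm} Let $\bC\in\cG_*$.
\begin{enumerate}
\item[\rm 1.] For no index $i$ are there nonzero real numbers $h_j$ with $h_jc_{jk}=h_kc_{kj}$ for all $j,k\ne i$.
\item[\rm 2.] For distinct $j,k,a,b$, the minor $z_{ja}z_{kb}-z_{jb}z_{ka}$ of $\bZ_{\{j,k,a,b\}}(\bC,w)$ is not identically zero.
\end{enumerate}
\end{lemma}
{\bf Proof.} 1. Since $c_{jk}c_{kj}>0$, we may assume that all $h_j$ are positive. Choose $\nu$ with $i\notin\Gamma_\nu$, and put $\bH=\diag\{h_j:j\in\Gamma_\nu\}$. Then $\omega_\nu(\bC^T)=\bH\,\omega_\nu(\bC)\,\bH[T_\nu]^{-1}$. Deforming $\bH$ to $\bI$ joins $\cR_0$ to $\cR_1$ inside $\Omega$, which is impossible.

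2. Take $S$ from (C1) for the list $(j,a,k,b)$. If the minor vanishes identically, then $c_{ja|S}/c_{jb|S}=c_{ka|S}/c_{kb|S}$. By \eqref{rec}, $c_{jb|S\cup a}/c_{jb|S}=c_{kb|S\cup a}/c_{kb|S}$. But by (C1) these two ratios have opposite signs. $\square$

\subsection{The conditions survive deformation}
Along a path in $\cP$, some $b_{jk|S}$ may vanish. The shift $\bB_\tau$ removes these zeros. Put
$$\cP_*:=\{\bB\in\cP:\ \bB_\tau\in\cG_*\mbox{ for all sufficiently small }\tau>0\}.$$

\begin{lemma}\label{nozero} Let $\bB\in\cP\cap\cU$ and $\bB_\tau\in\cG_*$ for some $\tau\in(0,\delta)$. Then, for all $j\ne k$, the entry $z_{jk}$ of $\bZ_{\{j,k\}}(\bB,v)$ has no zeros in the boxes, and $\bB_t\in\cG_*$ for all $t\in(0,\delta)$.
\end{lemma}
{\bf Proof.} The functions $z_{jk}$ and $z_{kj}$ have a common denominator without zeros in the boxes. Their numerators are affine in each variable, hence harmonic. By \eqref{sign}, they are not identically zero.

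Suppose that $z_{jk}$ has a zero in a box. By the maximum principle, it takes both signs there. So it changes sign as a function of some single variable $v_a$, for an open set of values of the other variables. By Lemma \ref{count}, $z_{kj}$ vanishes at the same $v_a$. Hence the rational function $z_{kj}/z_{jk}$ does not depend on $v_a$. By \eqref{res}, the corresponding ratio $\varphi(w)$ for $\bC=\bB_\tau$ does not depend on $w_a$.

Take $b\notin\{j,k,a\}$. From now on let $\bZ=\bZ_{\{j,k,a,b\}}(\bC,w)$, $u_a=z_{aa}-w_a$ and $u_b=z_{bb}-w_b$. Then $\varphi=f^*/f$, where
$$f=z_{jk}u_au_b-z_{jb}z_{bk}u_a-z_{ja}z_{ak}u_b+z_{ja}z_{ab}z_{bk}+z_{jb}z_{ba}z_{ak}-z_{jk}z_{ab}z_{ba},$$
and $f^*$ is the same expression for $\bZ^T$. We have
$$z_{jk}f=(z_{jk}u_a-z_{ja}z_{ak})(z_{jk}u_b-z_{jb}z_{bk})-(z_{jk}z_{ab}-z_{jb}z_{ak})(z_{jk}z_{ba}-z_{ja}z_{bk}).$$
By Lemma \ref{asymm}, Part 2, the last product is nonzero for generic values of the remaining variables. Then $f$ is an irreducible polynomial in $u_a,u_b$. Since $f^*/f$ does not depend on $u_a$, the polynomial $f$ divides $f^*$, and so $\varphi$ does not depend on $w_b$. As $b$ was arbitrary, $\varphi$ is constant. Thus $f^*$ is proportional to $f$ for {\it all} distinct $a,b\notin\{j,k\}$.

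Take the remaining variables generic and large. Then opposite entries of $\bZ$ have the same sign. After a positive diagonal similarity, $z_{jl}=z_{lj}$ for $l=k,a,b$. Comparing the coefficients of $f$ and $f^*$ gives
$$z_{ka}=z_{ak},\qquad z_{kb}=z_{bk},\qquad(z_{ab}-z_{ba})(z_{ja}z_{kb}-z_{jb}z_{ka})=0.$$
The last factor is nonzero, so $\bZ$ is diagonally similar to a symmetric matrix. Letting $w\to\infty$, we get $c_{jx}c_{xy}c_{yj}=c_{jy}c_{yx}c_{xj}$ for all $x,y\ne j$. This contradicts Lemma \ref{asymm}, Part 1, with $h_x=c_{jx}/c_{xj}$.

So there are no zeros in the boxes. By Lemma \ref{count} and \eqref{sign}, $\bB_t\in\cG$ for $0<t<\delta$. Since $\cG_*$ is open and closed in $\cG$, the last assertion follows. $\square$

\begin{lemma}\label{clopen} The set $\cP_*$ is open and closed in $\cP$.
\end{lemma}
{\bf Proof.} Fix $\bB^0\in\cP$. By Lemma \ref{P}, we can choose $\cU$ and $\delta$ for it. Put $\tau=\delta/2$. By Lemma \ref{nozero}, a matrix $\bB\in\cP\cap\cU$ lies in $\cP_*$ if and only if $\bB_\tau\in\cG_*$. So $\cP_*$ is open.

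Now let $\bB^0$ be a limit of matrices $\bB\in\cP_*$, and put $\bC=\bB_\tau$, $\bC^0=(\bB^0)_\tau$. Passing to a subsequence, we may assume that the signs of all $c_{jk|S}$ are fixed. By Lemma \ref{nozero}, each function $z_{jk}$ of $\bB^0$ is nonnegative or nonpositive on each box. By the maximum principle, it either has no zeros in the boxes or vanishes identically. In the second case we call the pair $(j,k)$ {\it null}. By \eqref{sign}, $c^0_{jk|S}=0$ for one $S$, equivalently for all $S$, exactly when $(j,k)$ is null.

By (C1) and \eqref{rec}, for any distinct $j,k,l$ there is an $S$ with
\begin{equation}\label{quad}
|c_{jk|S}|\le|c_{jl|S}\,c_{lk|S}|/c_{ll|S}.
\end{equation}
In the limit, if $(j,l)$ or $(l,k)$ is null, then so is $(j,k)$. Hence, if one pair is null, all pairs are, and $\bC^0$ is diagonal. In that case let $\eta>0$ be the largest modulus of an off-diagonal entry of $\bC$, so that $\eta\to0$. Since $c_{jk|S}=c_{jk}+O(\eta^2)$, Inequality \eqref{quad} gives $\eta=O(\eta^2)$, a contradiction. Thus no pair is null. So $\bC^0\in\cG$, and therefore $\bC^0\in\cG_*$. $\square$

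\subsection{The zero pattern is forced}
Put
$$\cC:=\left\{\begin{pmatrix}0&\bX\\-\bY&0\end{pmatrix}:\ \bY\mbox{ is diagonal},\ \bY\bX\in\cP_*\right\}.$$

\begin{proposition}\label{rigid} The set $\cC$ is open and closed in the set of all nonsingular $D$-semistable $2m\times2m$ matrices.
\end{proposition}
{\bf Proof.} A nonsingular matrix with the zero pattern of $\cC$ is similar to $\bM(\bY\bX)$ by the diagonal matrix $\diag\{\bY,\bI\}$. So it is $D$-semistable exactly when $\bY\bX\in\cP$. The zero pattern is a closed condition. By Lemma \ref{clopen}, it remains to show that, for $\bB\in\cP_*$, every $D$-semistable matrix $\left(\begin{smallmatrix}\bR&\bX\\-\bY&\bR'\end{smallmatrix}\right)$ near $\bM(\bB)$ has this pattern. Fix $\bC=\bB_\tau\in\cG_*$.

{\bf Step 1.} {\it $\bR=\bR'=0$.} Suppose that $(r,i)$ is a damping of $\bB$. By (C1), Condition \eqref{mid} can be met for all distinct $j,k\ne i$. Letting $w\to\infty$, we obtain \eqref{I} and \eqref{II} with $\bC$ and $\tilde r$ in place of $\bZ$ and $\rho$.

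If $\tilde r_j\ne0$ for some $j\ne i$, then by \eqref{I} this holds for all $j\ne i$, and $h_j=c_{ij}/\tilde r_j$ satisfies $h_jc_{jk}=h_kc_{kj}$. Otherwise $\tilde r_i\ne0$, and \eqref{II} gives the same equalities for $h_j=c_{ij}/c_{ji}$. Both cases contradict Lemma \ref{asymm}. The same argument applies to $\bB^T$. Now use Lemma \ref{limit}.

{\bf Step 2.} {\it $\bY$ is diagonal.} Suppose that this fails along a sequence tending to $\bM(\bB)$. We may assume that an off-diagonal entry of $\bY^{-1}$ of largest modulus $\eta$ has a fixed position $(j,k)$ and a fixed sign $\sigma$. Given $s>0$, let $\bD_1$ have entries $\sqrt{s/\eta}$ at $j$, $\sqrt{\eta/s}$ at $k$, and $1$ elsewhere. Put $\bD_2=\bD_1^{-1}\bV$. Then
$$\bD_1\bY^{-1}\bD_2\to\bV+\sigma sv_k\,e_je_k^T.$$
By \eqref{block} with $\mu=-\lambda^2$, the hypothesis of Lemma \ref{count}, Part 2 holds. With \eqref{sign}, it gives $\sigma c_{kj|S}\le0$ for all $S$. But by (C1), $c_{kj|S}$ takes both signs. $\square$

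\section{Components of the set of $D$-stable matrices}
\subsection{Realizing the sign conditions}
\begin{lemma}\label{exist} Let $m$ be sufficiently large, and let ${\mathcal F}\subset\cR_1$ be compact. There is a continuous family $\bA(\bP)\in\cD_{2m+1}$, $\bP\in{\mathcal F}$, of Form \eqref{A}, such that $\bB,\bB'\in\cP\cap\cG_*$ and the segment from $\bP$ to $\omega_1(\bB)$ lies in $\cR_1$.
\end{lemma}
{\bf Proof.} Put $N=\lceil100\ln m\rceil+4$. For large $m$, there are disjoint sets $S_1,\ldots,S_N\subset[m]$ with $|S_a|=a+4$. Choose a linear order $<_a$ on each $[m]\setminus S_a$ so that every ordered list of four distinct indices is increasing in some $<_a$. Random orders do this with positive probability (cf.\ \cite{SP}): a list meets at most four of the $S_a$, and $m^4(23/24)^{N-4}<1$.

Fix $\bQ\in\cR_0$. Let $\bL(\bP)$ be the $m\times m$ matrix with a copy of $\bP$ in rows $\Gamma_1$ and another in rows $\Gamma_2$, both in the first three columns, and with zeros elsewhere. Let $\bU$ be formed from $\bQ$ in the same way. Every minor of $\bL(\bP)$ is identically zero or is, up to a fixed sign, a $3\times3$ minor of $\bP$. Thus corresponding minors of $\bL(\bP)$ and $\bU$ have equal signs, zero included.

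A {\it move} adds the same number $t$ to the same entry of $\bU$ and of all $\bL(\bP)$. It changes each minor containing that entry by $t$ times a cofactor. Hence it preserves the equality of signs if $|t|$ is small enough, and also if $|t|$ is large enough. The bounds are uniform in $\bP$, since ${\mathcal F}$ is compact. (This is the usual lexicographic perturbation, see \cite{OM}.) We make three series of moves.
\begin{enumerate}
\item[1.] By arbitrarily small moves, make all minors nonzero. This is possible because a suitable small move raises the rank of a given singular square submatrix and lowers no rank. The large moves below keep all minors nonzero.
\item[2.] To each $s\in\{\pm1\}^6$ assign its own row $t_s\notin\Gamma$. For $l=1,\ldots,6$ in turn, make a large move of sign $s_l$ at $(t_s,l)$. Then $\xi^S_{t_s}$ has sign $s_{|S|+1}$ for all $S\subset\Gamma$ with $|S|\le5$.
\item[3.] For $a=1,\ldots,N$ in turn, make large moves in column $a+6$, in the rows outside $S_a$, so that the slopes at $S_a$ increase in the order $<_a$. A move in row $j$ changes only the slope of $j$ at $S_a$, so the rows can be treated one after another.
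\end{enumerate}
No move in series 2 or 3 affects a property arranged earlier.

Now $l_\alpha u_\alpha>0$ for all $\alpha$, and Lemma \ref{graded} applies. By \eqref{slopes}, $\bB$ and $\bB'$ lie in $\cG$; series 2 gives (C2), and series 3 gives (C1). The entries of $\omega_\nu$ are ratios of $3\times3$ minors. So, by \eqref{asym},
$$\omega_\nu(\bB)\to\bL[\Gamma_\nu,[3]]\,\bL[T_\nu,[3]]^{-1},\qquad
\omega_\nu(\bB^T)\to\bU[\Gamma_\nu,[3]]\,\bU[T_\nu,[3]]^{-1}$$
as $\varepsilon\to0$, and likewise for $\bB'$. Only the small moves have touched these blocks. Hence the limits are as close to $\bP$ and $\bQ$ as we wish, uniformly on ${\mathcal F}$. This gives (C3) and the last assertion. $\square$

\subsection{The main theorem}
Recall that $K$ is a {\it homotopy retract} of a space $\cK$ if there are continuous maps $K\to\cK\to K$ whose composition is homotopic to the identity.

\begin{theorem}\label{main} Let $K$ be a nonempty finite simplicial complex. For every sufficiently large $n$, the set $\cD_n$ has an open and closed subset $\cK$ such that:
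\begin{enumerate}
\item[\rm 1.] $K$ is a homotopy retract of $\cK$;
\item[\rm 2.] with $m=\lfloor(n-1)/2\rfloor$, the leading $2m\times2m$ block of every matrix in $\cK$ has the form $\left(\begin{smallmatrix}0&\bX\\-\bY&0\end{smallmatrix}\right)$, where $\bY$ is an $m\times m$ diagonal matrix.
\end{enumerate}
In particular, for all large $n$ the set $\cD_n$ is disconnected and has components that contain no robustly $D$-stable matrix. For each fixed $k\ge0$, the $k$th Betti number of $\cD_n$ tends to infinity with $n$.
\end{theorem}
{\bf Proof.} Write $\bA=\left(\begin{smallmatrix}\bM&*\\ *&\bH\end{smallmatrix}\right)$, where $\bM$ has order $2m$ and $\bH$ has order $1$ or $2$. Let $\bA/\bH$ denote the Schur complement, and put
$$\cK:=\{\bA\in\cD_n:\ \det\bH\ne0,\ \ \bM\in\cC,\ \ \bA/\bH\in\cC\}.$$
Part 2 holds by definition. By Proposition \ref{rigid}, $\cK$ is open in $\cD_n$.

{\bf Step 1.} {\it $\cK$ is closed in $\cD_n$.} Let $\bA\in\cD_n$ be a limit of matrices from $\cK$. For those matrices, the leading $2m\times2m$ block of the inverse is the inverse of a matrix from $\cC$. Hence both $\bM$ and the leading block $\bM^*$ of $\bA^{-1}$ have zero diagonal $m\times m$ blocks.

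Suppose that $\bM$ is singular. The polynomial $\det(\bM+\lambda\bI)$ is even, so $\lambda\det(\bM+\lambda\bI)=c\lambda^s+O(\lambda^{s+1})$ with $c\ne0$ and $s\ge3$. For an index $l>2m$, consider the $D$-semistable matrix $\bM_l=\bA[[2m]\cup l]$. We have
$$\det(\bM_l+\lambda\,\diag\{\bI,d\})=f(\lambda)+d\lambda\det(\bM+\lambda\bI),$$
where $f$ does not depend on $d$ and $f(0)=\det\bM_l$. Put $\lambda=d^{-1/s}\zeta$ and let $d\to\infty$. The limit $\det\bM_l+c\zeta^s$ has no zeros with ${\rm Re}\,\zeta>0$. Since $s\ge3$, this forces $\det\bM_l=0$. If $n=2m+1$, then $\bA$ is singular. If $n=2m+2$, then the last two diagonal entries of $\bA^{-1}$ vanish, and so $\tr\,\bA^{-1}=0$. Both conclusions contradict the stability of $\bA$.

Thus $\bM$ is nonsingular. The same argument for $\bA^{-1}$ shows that $\bM^*$ is nonsingular. So $\det\bH=\det\bA\det\bM^*\ne0$, and $\bA/\bH=(\bM^*)^{-1}$ is nonsingular. By Proposition \ref{rigid}, $\bA\in\cK$.

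{\bf Step 2.} {\it The retraction.} By Lemma \ref{nozero} and a partition of unity, there is a continuous function $\tau(\bB)>0$ on $\cP_*$ such that $\bB_t\in\cG_*$ for $0<t\le\tau(\bB)$. For $\bA\in\cK$, take $\bB=\bY\bX$ from its block $\bM$ and put
$$\Theta(\bA):=\omega_1(\bB_{\tau(\bB)})\in\cR_1.$$
Let $\psi:K\to\cR_1$ be a homotopy equivalence, and apply Lemma \ref{exist} to ${\mathcal F}=\psi(K)$. Put $\Psi(x)=\bA(\psi(x))\oplus\bI_{n-2m-1}$. Since $\cG_*$ is open, $\cP\cap\cG_*\subseteq\cP_*$, and so $\Psi$ maps $K$ into $\cK$. To deform $\Theta\circ\Psi$ to $\psi$, first decrease $\tau(\bB)$ to $0$, and then follow the segment from Lemma \ref{exist}. Composing $\Theta$ with a homotopy inverse of $\psi$ proves Part 1.

Finally, $\cK$ is nonempty and lies in a proper linear subspace that does not contain $\bI$. The homology of $K$ embeds into that of $\cK$, which is a direct summand of the homology of $\cD_n$. The remaining assertions follow. $\square$

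\subsection{Consequences for the recursive tests}
The first step of the recursion in \cite{KU} produces two matrices from $\bA+\ii\bD$: the matrix $\bA_0$ by deleting row and column $j$, and the matrix $\bA_1$ by setting $d_j=0$. Here $j$ is the index placed last. The polynomials $F(0,1)$ and $G(0,1)$ are the real and imaginary parts of $\overline{\det\bA_0}\,\det\bA_1$. At any depth, Tests I and II of \cite{KU} succeed only if one of these polynomials is positive on the whole positive orthant.

\begin{corollary}\label{tests} Let $n$ be odd, and let $\bA$ lie in the set $\cK$ constructed above. Then, for every choice of $j$, neither $F(0,1)$ nor $G(0,1)$ is positive on the whole positive orthant.
\end{corollary}
{\bf Proof.} For $j=n$, both determinants are real by \eqref{block}, and $\det\bA_0$ has a positive zero. So $G(0,1)\equiv0$, and $F(0,1)$ has a positive zero.

Let $j<n$, and suppose that one of the two polynomials is positive. For $t\ge0$,
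$$\overline{\det\bA_0}\,\det(\bA+te_je_j^T+\ii\bD)=F(0,1)+\ii\,G(0,1)+(t+\ii d_j)|\det\bA_0|^2\ne0.$$
Also $\det(\bA+te_je_j^T)>0$, because the principal minors of $\bA$ are nonnegative. So no eigenvalue of $\bD^{-1}(\bA+te_je_j^T)$ meets the imaginary axis as $t$ grows. The ray $\bA+te_je_j^T$ therefore stays in $\cD_n$, and hence in $\cK$. This contradicts Part 2 of Theorem \ref{main}. $\square$

\section*{Conclusions}
From order $9$ on, $D$-stability cannot be treated as a limiting case of robust $D$-stability. In large orders, continuation from the identity matrix cannot reach all $D$-stable matrices, and the components it misses can have arbitrarily complicated topology. Two questions remain open:
\begin{enumerate}
\item[-] The least orders are unknown. We do not know whether $9$ is optimal in Theorem \ref{thin}, and the orders given by the proof of Theorem \ref{main} are very large.
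\item[-] The components found here have empty interior. We do not know whether the set of robustly $D$-stable matrices is connected.
\end{enumerate}

\end{document}
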